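# Sharp step-size bounds for an inertial Krasnosel'skiĭ-Mann algorithm on regularized least-squares problems, with applications to image restoration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Artsawang et al. proved that their inertial Krasnosel'skiĭ-Mann forward-backward algorithm converges strongly for step sizes $\eta<2\lambda$, where $\lambda$ is the cocoercivity constant. We determine how far this range extends for least-squares problems with a convex regularizer. Under their other hypotheses, and with relaxation parameters $b_n\to b\in(0,1)$, convergence holds on all such solvable problems if and only if $\eta<(1+1/\max\{b,1-2b\})\lambda$. The range is largest at $b=1/3$, where it doubles to $\eta<4\lambda$. If $b_n\ge(\sqrt5-1)/2$, the same bound is exact for the sum of a maximal monotone operator and a convex gradient. We also give a deblurring problem on which, for $\eta>9\lambda$ and without inertia or errors, no relaxation sequence prevents divergence. The constant $9$ is sharp for unregularized least squares when periodic relaxation is allowed.

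*2020 Mathematics Subject Classification.* 47H05, 47J26, 65K10, 90C25.

*Key words and phrases.* Mann-type algorithm, forward-backward splitting, sharp step size, incomplete polynomials, image restoration problem.

## 1. Introduction

In this paper $H$ and $H'$ are real Hilbert spaces, $I$ is the identity, $F(T)$ is the fixed point set of a mapping $T$, and $P_C$ is the metric projection onto a nonempty closed convex set $C$. For a maximal monotone operator $\Phi$ and $\eta>0$, we write $J_{\eta\Phi}=(I+\eta\Phi)^{-1}$. An operator $\Pi:H\to H$ is *$\lambda$-cocoercive*, where $\lambda>0$, if $\langle u-v,\Pi u-\Pi v\rangle\ge\lambda\|\Pi u-\Pi v\|^2$ for all $u,v\in H$.

A blurred and noisy image $y\in H'$ is commonly restored by solving

$$\min_{x\in H}\ E(x):=\tfrac12\|\Gamma x-y\|^2+\phi(x).\tag{1.1}$$

Here $\Gamma:H\to H'$ is linear with $\|\Gamma\|^2\le1/\lambda$, and $\phi:H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. Typical choices of $\phi$ are a multiple of the $l_1$ norm and the indicator function of a box. We always assume that the solution set $\Omega$ of (1.1) is nonempty.

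Put $\Phi=\partial\phi$ and $\Pi=\Gamma^*(\Gamma(\cdot)-y)$. Then $\Pi$ is $\lambda$-cocoercive, and for every $\eta>0$ we have $\Omega=\operatorname{zer}(\Phi+\Pi)=F(T)$, where

$$T:=J_{\eta\Phi}\circ(I-\eta\Pi).\tag{1.2}$$

For $\eta<2\lambda$, the mapping $T$ is nonexpansive and its iterates converge weakly [5]. Boţ, Csetnek and Meier [8] obtained strong convergence by adding a Tikhonov term to the Krasnosel'skiĭ-Mann iteration, and inertia was included in [4]. In 2024, Artsawang, Plubtieng, Bagdasar, Ungchittrakool, Baiya and Thammasiri [3] inserted a second, unrelaxed evaluation of $T$. For the mapping (1.2), their method reads as follows, with their numbering:

$$(\textbf{Algorithm 3})\quad\begin{cases}x_0,x_1\in H,\\ y_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=(1-a_n)Ty_n,\\ x_{n+1}=(1-b_n)\sigma_nz_n+b_nT\sigma_nz_n+\varepsilon_n,\quad n\ge1.\end{cases}$$

They proved in [3, Corollary 4.1] that $x_n\to P_{F(T)}(0)$ if $\eta<2\lambda$ and the following hypotheses hold.

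**(H)** $\theta_n\in[0,\theta]$ with $\theta<1$; $a_n,b_n\in[0,1)$ with $\limsup b_n<1$; $\sigma_n\in[0,1]$ with $\sigma_n\to1$ and $\sum(1-\sigma_n)=\infty$; and

$$\sum_n\big(a_n+|b_n-b_{n-1}|+|\sigma_n-\sigma_{n-1}|+\|\varepsilon_n\|+\theta_n\|x_n-x_{n-1}\|\big)<\infty.$$

Two established ways of passing the bound $2\lambda$ are close to our subject. The first is under-relaxation. Aragón-Artacho and Torregrosa-Belén [2] allow $\eta<4\lambda$ if every relaxation parameter is at most $2-\eta/(2\lambda)$. For $\eta>2\lambda$, this excludes the unrelaxed step of Algorithm 3.

The second is to mix long and short steps. This goes back to Young [13] for quadratic functions. It was developed for smooth convex functions by Altschuler and Parrilo [1] and by Grimmer [9], whose two-step pattern has lengths just below $3\lambda$ and equal to $3\lambda/2$. Bok and Altschuler [7] extended the silver step-size schedule to proximal gradient descent. They also point out that steps designed for quadratic functions can lose their contraction property once a proximal step is inserted. Their schedule changes the resolvent at each step, whereas Algorithm 3 uses one fixed mapping $T$, so their result does not apply to it.

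We ask how large $\eta$ can be in Algorithm 3, and we prove three results.

1. Under (H), with $b_n\to b\in(0,1)$, the algorithm converges to $P_\Omega(0)$ on every problem (1.1) if and only if
$$\eta<\eta^*(b):=\Big(1+\frac1{\max\{b,\,1-2b\}}\Big)\lambda.\tag{1.3}$$
In particular $\eta^*(1/3)=4\lambda$, although the Lipschitz constant of $T$ may then be close to $3$ (Section 3).
2. If $b_n\ge(\sqrt5-1)/2$, the same bound is exact when $\Phi$ is any maximal monotone operator and $\Pi$ is any $\lambda$-cocoercive gradient (Section 4).
3. Suppose that $(b_n)$ need not converge. For $\eta>9\lambda$, one deblurring problem with $\phi=0$ defeats every sequence $(b_n)$ when inertia and errors are absent. For $\eta<9\lambda$, a suitable periodic sequence gives convergence on all problems with $\phi=0$ (Section 5).

We are not aware of an earlier determination of these thresholds. The idea of certifying descent over several steps comes from [1, 7, 9]. The third result rests on the observation that Algorithm 3 generates *incomplete polynomials* in the sense of Lorentz [10]. The extremal interval and function used there come from that theory (see Saff and Varga [11]), and we prove the estimates that we need.

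## 2. Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence.

**Lemma 2.1** ([5]). *The following statements hold.*

1. *$\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ for all $u,v\in H$.*
2. *If $\hat x=P_C(0)$, then $\langle-\hat x,u-\hat x\rangle\le0$ for all $u\in C$.*
3. *If $f:H\to\mathbb R$ is convex and $\nabla f$ is $(1/\lambda)$-Lipschitz, then for all $u,v\in H$,*
$$f(u)\ge f(v)+\langle\nabla f(v),u-v\rangle+\tfrac\lambda2\|\nabla f(u)-\nabla f(v)\|^2.$$
4. *If $\Phi$ is maximal monotone and $\Pi:H\to H$ is cocoercive, then $\Phi+\Pi$ is maximal monotone. Its zero set is closed and convex, and its graph is sequentially weak-strong closed.*

**Lemma 2.2** ([12, Lemma 2.5]). *Let $V_n\ge0$ satisfy $V_{n+1}\le(1-\alpha_n)V_n+\alpha_nt_n+\epsilon_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, $\limsup t_n\le0$, $\epsilon_n\ge0$ and $\sum\epsilon_n<\infty$. Then $V_n\to0$.*

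For problem (1.1), we use the notation

$$W:=I-\eta\Gamma^*\Gamma,\qquad c:=\eta\Gamma^*y,\qquad R:=\max\{1,\eta/\lambda-1\}.\tag{2.1}$$

Thus $Tx=J_{\eta\Phi}(Wx+c)$, the operator $W$ is self-adjoint with spectrum in $[-R,1]$, and $T$ is $R$-Lipschitz. The next estimate is a form of the standard proximal gradient inequality (compare [6, Lemma 2.3]).

**Lemma 2.3.** *For problem (1.1), every $x\in H$ and every $\hat x\in\Omega$,*
$$\|Tx-\hat x\|^2+2\eta\big(E(Tx)-E(\hat x)\big)\le\|x-\hat x\|^2+R\|Tx-x\|^2.$$

*Proof.* Let $f=\frac\eta2\|\Gamma(\cdot)-y\|^2$. Since $x-\nabla f(x)-Tx\in\eta\partial\phi(Tx)$, we have

$$\begin{aligned}\eta\phi(Tx)&\le\eta\phi(\hat x)+\langle x-\nabla f(x)-Tx,\,Tx-\hat x\rangle,\\ f(Tx)&\le f(x)+\langle\nabla f(x),Tx-x\rangle+\tfrac{1+R}2\|Tx-x\|^2,\\ f(x)&\le f(\hat x)+\langle\nabla f(x),x-\hat x\rangle.\end{aligned}$$

Add these inequalities and use $2\langle x-Tx,Tx-\hat x\rangle=\|x-\hat x\|^2-\|Tx-\hat x\|^2-\|Tx-x\|^2$. □

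The last lemma collects the usual final steps of a Tikhonov-type convergence proof.

**Lemma 2.4.** *Let $\hat x=P_C(0)$. Let $\alpha_n\in[0,1]$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and let $\epsilon_n\ge0$ be summable. Let $q_n\in H$, $p_n=(1-\alpha_n)q_n$, $V_n\ge\|q_n-\hat x\|^2$ and $\delta_n\ge0$. Suppose that, for some $M>0$ and all large $n$,*

$$V_{n+1}\le(1-\alpha_n)V_n-\delta_n+2\alpha_n\langle-\hat x,p_n-\hat x\rangle+M(\alpha_n^2+\epsilon_n)(1+V_n).\tag{2.2}$$

*Suppose also that $\delta_{n_k}\to0$ and $p_{n_k}\rightharpoonup u$ always imply $u\in C$. Then $V_n\to0$.*

*Proof.* Since $\|p_n-\hat x\|\le\sqrt{V_n}+\|\hat x\|$, we have $2\langle-\hat x,p_n-\hat x\rangle\le V_n/4+6\|\hat x\|^2$. Put $B=12\|\hat x\|^2+1$. Once $M\alpha_n\le1/4$, inequality (2.2) gives

$$V_{n+1}\le(1-\alpha_n/2)V_n+\alpha_nB/2+M\epsilon_n(1+V_n).$$

Hence $1+\max\{V_{n+1},B\}\le(1+M\epsilon_n)(1+\max\{V_n,B\})$, and so $(V_n)$ and $(p_n)$ are bounded.

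Set $t_n=0$ if $\alpha_n=0$, and otherwise

$$t_n=2\langle-\hat x,p_n-\hat x\rangle-\delta_n/\alpha_n+M\alpha_n(1+V_n).$$

Suppose that $t_{n_k}\ge t>0$ along a subsequence. Then $\delta_{n_k}=O(\alpha_{n_k})\to0$. Passing to a further subsequence, we get $p_{n_k}\rightharpoonup u\in C$. This gives $t\le2\langle-\hat x,u-\hat x\rangle\le0$, a contradiction. Thus $\limsup t_n\le0$, and Lemma 2.2 applies. □

## 3. Main results

Write $\alpha_n:=1-\sigma_n(1-a_n)$. Our convergence results use the following control condition.

**Condition 3.1.** *The parameters $a_n,b_n,\sigma_n\in[0,1]$, $\theta_n\ge0$ and $\varepsilon_n\in H$ satisfy:*

1. *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*
2. *$0<\liminf b_n\le\limsup b_n<1$;*
3. *$\sum\big(\|\varepsilon_n\|+\theta_n\|x_n-x_{n-1}\|\big)<\infty$.*

**Remark 3.1.** Under (H), the sequence $(b_n)$ converges. If its limit is positive, then Condition 3.1 holds, because $1-\sigma_n\le\alpha_n\le1-\sigma_n+a_n$. Condition 3.1 does not require bounded variation. Its inertial part can be enforced by the rule in [3, Remark 3.2].

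Let $T_b:=(1-b)I+bT$. For a run of Algorithm 3, put

$$q_n:=Ty_n,\qquad p_n:=\sigma_nz_n=(1-\alpha_n)q_n,\qquad\xi_n:=\varepsilon_n+\theta_{n+1}(x_{n+1}-x_n).$$

Then $\sum\|\xi_n\|<\infty$ under Condition 3.1, and

$$x_{n+1}=T_{b_n}p_n+\varepsilon_n,\qquad y_{n+1}=T_{b_n}p_n+\xi_n.\tag{3.1}$$

For every $\hat x\in H$, Lemma 2.1(1) gives

$$\|p_n-\hat x\|^2\le(1-\alpha_n)\|q_n-\hat x\|^2+2\alpha_n\langle-\hat x,p_n-\hat x\rangle.\tag{3.2}$$

When $\eta>2\lambda$, one application of $T$ may increase $E$. The key lemma therefore treats a relaxed step and the following full step together.

**Lemma 3.1.** *Consider problem (1.1). Let $q\in\operatorname{dom}\phi$, $\pi,\xi\in H$ and $b\in[0,1]$. Put*
$$p=q+\pi,\quad v=T_bp+\xi,\quad q'=Tv,\quad d=q'-q,\quad e=q'-Tp.$$
*Then*
$$\begin{aligned}\eta\big(E(q)-E(q')\big)\ge{}&\tfrac12\langle(I+(1-2b)W)d,d\rangle+\langle(I+bW)e,e\rangle\\&-\langle W(\xi+(1-b)\pi),d\rangle-\langle W(\xi-b\pi),e\rangle.\end{aligned}$$

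*Proof.* The definitions give

$$Tp-p=d-e-\pi,\qquad q'-v=(1-b)(d-\pi)+be-\xi.\tag{3.3}$$

Moreover,

$$S:=Wv+c-q'\in\eta\partial\phi(q'),\qquad U:=Wp+c-Tp\in\eta\partial\phi(Tp).$$

The quadratic function $f=\frac\eta2\|\Gamma(\cdot)-y\|^2$ has gradient $\nabla f(x)=(I-W)x-c$, so $S+\nabla f(q')=W(v-q')$. Expand $f$ exactly at $q'$, and use the subgradient inequality for $\phi$ and then (3.3). This yields

$$\begin{aligned}\eta\big(E(q)-E(q')\big)&\ge\langle W(q'-v),d\rangle+\tfrac12\langle(I-W)d,d\rangle\\&=\tfrac12\langle(I+(1-2b)W)d,d\rangle+b\langle We,d\rangle-\langle W(\xi+(1-b)\pi),d\rangle.\end{aligned}\tag{3.4}$$

Monotonicity of $\partial\phi$ gives $\langle S-U,e\rangle\ge0$. Since $S-U=W(v-p)-e$ and $v-p=b(d-e-\pi)+\xi$, this says that

$$b\langle Wd,e\rangle\ge\langle(I+bW)e,e\rangle-\langle W(\xi-b\pi),e\rangle.$$

As $W$ is self-adjoint, we may substitute this into (3.4). □

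**Theorem 3.1.** *Apply Algorithm 3 to problem (1.1), and assume Condition 3.1. Let $m:=\limsup\max\{b_n,1-2b_n\}$. If $0<\eta<(1+1/m)\lambda$, then $x_n\to\hat x:=P_\Omega(0)$ and $E(Ty_n)\to\min E$.*

*Proof.* Put $d_n=q_{n+1}-q_n$, $e_n=q_{n+1}-Tp_n$ and $\pi_n=-\alpha_nq_n$, and define

$$\delta_n=\eta\big(E(q_n)-E(\hat x)\big),\qquad D_n=\|d_n\|^2+\|e_n\|^2,\qquad h_n=(\alpha_n^2+\|\xi_n\|)(1+\|q_n-\hat x\|^2).$$

Each $\delta_n$ is finite because $q_n\in\operatorname{dom}\partial\phi$. Below, $M_0,M_1,\dots$ are positive constants independent of $n$. Since $(\xi_n)$ is bounded,

$$(\|\xi_n\|+\|\pi_n\|)^2+\|\xi_n\|\,\|p_n-\hat x\|\le M_0h_n.\tag{3.5}$$

We first estimate the objective. We have $m<1$ by Condition 3.1(2), and hence $Rm<1$. For $t\in[-R,1]$,

$$1+b_nt\ge1-Rb_n,\qquad1+(1-2b_n)t\ge\min\{1-R(1-2b_n),\,2(1-b_n)\}.$$

So there is $\rho>0$ such that both $I+b_nW$ and $\frac12(I+(1-2b_n)W)$ dominate $2\rho I$ for all large $n$. By (3.1) and Lemma 3.1,

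$$\delta_n-\delta_{n+1}\ge2\rho D_n-R(\|\xi_n\|+\|\pi_n\|)(\|d_n\|+\|e_n\|).$$

Young's inequality and (3.5) now give, for all large $n$,

$$\delta_{n+1}\le\delta_n-\rho D_n+M_1h_n.\tag{3.6}$$

We next estimate the distance to $\hat x$. Use Lemma 2.3 at $y_{n+1}$ and at $p_n$, the $R$-Lipschitz continuity of $T_{b_n}$, and the convexity of $\|\cdot\|^2$. We obtain

$$\begin{aligned}\|q_{n+1}-\hat x\|^2+2\delta_{n+1}&\le\|y_{n+1}-\hat x\|^2+R\|q_{n+1}-y_{n+1}\|^2,\\ \|y_{n+1}-\hat x\|^2&\le\|T_{b_n}p_n-\hat x\|^2+2R\|\xi_n\|\,\|p_n-\hat x\|+\|\xi_n\|^2,\\ \|T_{b_n}p_n-\hat x\|^2&\le\|p_n-\hat x\|^2+R\|Tp_n-p_n\|^2.\end{aligned}$$

By (3.3) and (3.5), both $\|q_{n+1}-y_{n+1}\|^2$ and $\|Tp_n-p_n\|^2$ are at most $3(D_n+M_0h_n)$. Therefore

$$\|q_{n+1}-\hat x\|^2+2\delta_{n+1}\le\|p_n-\hat x\|^2+M_2(D_n+h_n).\tag{3.7}$$

Let $N=M_2/\rho$ and $V_n=\|q_n-\hat x\|^2+(N+2)\delta_n$. Adding $N$ times (3.6) to (3.7) cancels $D_n$, and (3.2) then gives

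$$V_{n+1}\le(1-\alpha_n)\|q_n-\hat x\|^2+N\delta_n+2\alpha_n\langle-\hat x,p_n-\hat x\rangle+M_3h_n.$$

For large $n$ we have $N\le(1-\alpha_n)(N+2)-1$. Thus (2.2) holds with $\epsilon_n=\|\xi_n\|$.

Finally, suppose that $\delta_{n_k}\to0$ and $p_{n_k}\rightharpoonup u$. Then $q_{n_k}\rightharpoonup u$, and weak lower semicontinuity of $E$ gives $u\in\Omega$. By Lemma 2.4, $q_n\to\hat x$ and $\delta_n\to0$. Hence $p_n\to\hat x$, and $x_n\to\hat x$ by (3.1). □

Each of the two quadratic forms in Lemma 3.1 corresponds to a real obstruction. In both examples below, $H=H'=\mathbb R$, $\Gamma=\lambda^{-1/2}$ and $\eta>2\lambda$, so that $W=-R$.

**Example 3.1** (a false limit). Let $b\in(0,1)$ and $\eta\ge(1+1/b)\lambda$, so that $Rb\ge1$. Let $\phi=\tau|\cdot|$ with $\tau>0$. Choose $\hat x>0$ with $(1+R)(Rb-1)\hat x\le2\eta\tau$, and choose $y$ so that $c=(1+R)\hat x+\eta\tau$.

The point $Tx$ is the soft threshold of $c-Rx$ at level $\eta\tau$. Thus $T\hat x=\hat x$, and $\Omega=\{\hat x\}$ by strict convexity. Also $T0=(1+R)\hat x$. Put $u=b(1+R)\hat x$. Then

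$$c-Ru=\eta\tau-(1+R)(Rb-1)\hat x\in[-\eta\tau,\eta\tau],$$

so $Tu=0$.

Take $x_0=x_1=u$, $b_n=b$ and $\varepsilon_n=0$. For any $\theta_n$, $a_n$ and $\sigma_n$, induction gives $y_n=u$, $z_n=0$ and $x_{n+1}=bT0=u$. Since $u\ge(1+b)\hat x$, the iterates stay at a point that is not a solution.

**Example 3.2** (a persistent oscillation). Let $b\in(0,1/2)$ and $\eta\ge(1+1/(1-2b))\lambda$, so that $1-2b\ge1/R$. Let $y=0$, and let $\phi$ be the indicator function of $[-1,1]$. Then $\Omega=\{0\}$, and $Tx=-\operatorname{sgn}x$ whenever $|x|\ge1/R$.

Take $\theta_n=a_n=\varepsilon_n=0$ and

$$\sigma_n=1-\frac b{n+1},\qquad b_n=b-\frac b{n+1}.$$

These parameters satisfy (H), and $b_n=b-\alpha_n\to b$.

Suppose that $|x_n|\ge1/R$, and let $s=\operatorname{sgn}x_n$. Then $p_n=-(1-\alpha_n)s$. Since $1-\alpha_n\ge1-2b\ge1/R$, we get $Tp_n=s$. Consequently

$$-s\,x_{n+1}=(1-b_n)(1-\alpha_n)-b_n\ge1-2b_n-\alpha_n\ge1-2b\ge1/R.$$

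Starting from $x_0=x_1=1$, the iterates alternate in sign for $n\geq1$ and satisfy $|x_n|\ge1/R$.

**Theorem 3.2.** *Let $b\in(0,1)$ and $\eta,\lambda>0$. The following statements are equivalent.*

1. *For every problem (1.1), every run of Algorithm 3 that satisfies (H) and $b_n\to b$ converges strongly to $P_\Omega(0)$.*
2. *$\eta<\eta^*(b)$, where $\eta^*$ is given by (1.3).*

*If $b\ge1/3$, the equivalence remains true when statement 1 is restricted to $H=\mathbb R^k$ and $\phi=\tau\|\cdot\|_1$ with $k\in\mathbb N$ and $\tau>0$.*

*Proof.* Statement 2 implies statement 1 by Remark 3.1 and Theorem 3.1. If $\eta\ge\eta^*(b)$, then Example 3.1 refutes statement 1 for $b\ge1/3$, and Example 3.2 refutes it for $b<1/3$. □

## 4. Applications to monotone inclusion problems

For larger relaxation parameters, the bound $(1+1/b)\lambda$ needs neither a quadratic data term nor a subdifferential $\Phi$. In this section, $\Phi$ is maximal monotone and $\Pi=\nabla f$, where $f:H\to\mathbb R$ is convex with $(1/\lambda)$-Lipschitz gradient. We assume that $Z:=\operatorname{zer}(\Phi+\Pi)\ne\emptyset$, and $T$ is given by (1.2).

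**Lemma 4.1.** *Let $(\sqrt5-1)/2\le b\le1$ and $\beta:=\lambda/\eta>b/(1+b)$. Then, for all $p\in H$ and $\hat x\in Z$,*
$$\|TT_bp-\hat x\|^2\le\|p-\hat x\|^2-\frac12\min\Big\{2b-1,\ b\Big(\beta-\frac b{1+b}\Big)\Big\}\|p-Tp\|^2.$$

*Proof.* After a translation, we may assume that $\hat x=0$. Put

$$v=T_bp,\qquad X=\eta(\Pi p-\Pi0),\qquad Y=\eta(\Pi v-\Pi0),\qquad U=p-X-Tp.$$

Then $p-Tp=X+U$ and $v=p-b(X+U)$. The resolvent is nonexpansive and $T0=0$, so $\|Tv\|\le\|v-Y\|$. Hence

$$\|p\|^2-\|Tv\|^2\ge2b\langle X,p\rangle+2b\langle U,p\rangle-b^2\|X+U\|^2+2\langle Y,v\rangle-\|Y\|^2.\tag{4.1}$$

We use four inequalities:

$$\begin{aligned}\langle U,p\rangle&\ge\langle U,X+U\rangle,\\ \langle Y,v\rangle&\ge\beta\|Y\|^2,\\ \langle X,p\rangle&\ge\beta\|X\|^2,\\ \langle X,p\rangle&\ge b\langle Y,X+U\rangle+\beta\big(\|X\|^2-\langle X,Y\rangle+\|Y\|^2\big).\end{aligned}$$

The first is $\langle U,Tp\rangle\ge0$, which follows from monotonicity of $\Phi$. The next two express cocoercivity of $\Pi$. The fourth is the sum of Lemma 2.1(3) over the pairs $(0,p)$, $(p,v)$ and $(v,0)$, multiplied by $\eta$.

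Let $\nu=2(1-b)/b$. Since $b^2+b\ge1$, we have $0\le\nu\le2b$. Insert the four inequalities into (4.1) with weights $2b$, $2$, $2b-\nu$ and $\nu$. With

$$G:=2b\|X\|^2-\nu\langle X,Y\rangle+(2+\nu)\|Y\|^2\ \ge\ b\|X\|^2,$$

we obtain

$$\begin{aligned}\|p\|^2-\|Tv\|^2&\ge\beta G+2(1-b)\langle Y,X+U\rangle+2b\langle U,X+U\rangle-b^2\|X+U\|^2-\|Y\|^2\\&=\Big(\beta-\frac b{1+b}\Big)G+(2b-1)\|U\|^2+\frac{1-b}{1+b}\|Y+bX+(1+b)U\|^2.\end{aligned}$$

The claim follows from $\|X\|^2+\|U\|^2\ge\frac12\|p-Tp\|^2$. □

**Theorem 4.1.** *Assume Condition 3.1 and $b_n\ge(\sqrt5-1)/2$ for all large $n$. Let $\bar b=\limsup b_n$. If $0<\eta<(1+1/\bar b)\lambda$, then Algorithm 3 satisfies $x_n\to\hat x:=P_Z(0)$. The conclusion can fail for every $\eta\ge(1+1/\bar b)\lambda$.*

*Proof.* By Lemma 4.1, there is $\rho>0$ such that, for all large $n$,

$$\|TT_{b_n}p_n-\hat x\|^2\le\|p_n-\hat x\|^2-\delta_n,\qquad\text{where }\delta_n:=\rho\|p_n-Tp_n\|^2.$$

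By (3.1), $\|q_{n+1}-TT_{b_n}p_n\|\le(1+\eta/\lambda)\|\xi_n\|$. Together with (3.2), these estimates give (2.2) for $V_n=\|q_n-\hat x\|^2$ and $\epsilon_n=\|\xi_n\|$.

Suppose that $\delta_n\to0$ and $p_n\rightharpoonup u$ along a subsequence. Along it, $Tp_n\rightharpoonup u$ and

$$(\Phi+\Pi)Tp_n\ni\eta^{-1}(p_n-Tp_n)+\Pi Tp_n-\Pi p_n\to0.$$

Thus $u\in Z$ by Lemma 2.1(4). Lemma 2.4 gives $q_n\to\hat x$, and then $x_n\to\hat x$ by (3.1). The last assertion follows from Example 3.1 with $b=\bar b$. □

## 5. Applications to image restoration problems

Table 1 lists some values of the threshold in Theorem 3.2. The experiments in [3] use $b_n\to0.97$, for which the bound $2\lambda$ can be raised by only about $1.5\%$. The choice $b=1/3$ doubles it at the same cost per iteration.

**Table 1.** The exact step-size threshold for problem (1.1).

| $b$ | $1/10$ | $1/4$ | $1/3$ | $1/2$ | $3/4$ | $0.97$ |
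|---|---|---|---|---|---|---|
| $\eta^*(b)/\lambda$ | $9/4$ | $3$ | $4$ | $3$ | $7/3$ | $197/97$ |

Hypothesis (H) forces $(b_n)$ to converge. Chebyshev schedules [13] permit arbitrarily long steps on quadratic functions, so one might expect a freely varying $(b_n)$ to permit any $\eta$, at least when $\phi=0$. The unrelaxed step prevents this.

**Theorem 5.1.** *Consider Algorithm 3 for problem (1.1) with $\phi=0$.*

1. *Let $\eta>9\lambda$. There are an invertible two-pixel blur $\Gamma$ on $\ell^2(\mathbb Z)$ with $\|\Gamma\|^2=1/\lambda$, a starting point $x_1$, and a number $\gamma>1$ with the following property. If $y=0$, $\theta_n=0$ and $\varepsilon_n=0$, then for every real sequence $(b_n)$ and all $\alpha_n\in[0,1)$,*
$$\|x_{n+1}\|\ge\gamma^n\prod_{k=1}^n(1-\alpha_k).$$
*In particular, $\|x_n\|\to\infty$ if $\alpha_n\to0$, even when the $b_n$ are chosen adaptively.*
2. *Let $0<\eta<9\lambda$. There is a periodic sequence $(b_n)\subseteq(0,1)$, depending only on $\eta/\lambda$, such that $x_n\to P_\Omega(0)$ for every such problem and every run satisfying Condition 3.1.*

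We prepare the proof. When $\phi=0$, the linear part of $TT_b$ is $\chi_b(W)$, where

$$\chi_b(t):=t(1-b+bt).$$

A product of $n$ such polynomials has degree at most $2n$ and a zero of order at least $n$ at the origin, so it is an incomplete polynomial.

Let $\mathbb T$ be the unit circle and $\mu_0$ its normalized arc measure. For $0\le s<1$, let $d\mu_s(\omega)=(1-s^2)|1-s\omega|^{-2}\,d\mu_0(\omega)$ be the Poisson probability measure. With $R$ as in (2.1), define

$$r(\zeta):=\frac R{16}\Big(3\zeta+\frac3\zeta-10\Big)=\frac{R(1-3\zeta)(3-\zeta)}{16\zeta}.$$

This function maps $\mathbb T$ onto $[-R,-R/4]$. On $(0,1]$ it decreases from $+\infty$ to $-R/4$ and vanishes at $1/3$. Let $\kappa\in(0,1/3)$ solve $r(\kappa)=1$, that is, $3(\kappa+1/\kappa)=10+16/R$. Put

$$\gamma:=\frac{\kappa^2(3-\kappa)}{1-3\kappa}=1-\frac{(1+\kappa)(\kappa^2-4\kappa+1)}{1-3\kappa}=1+\frac{2\kappa(1+\kappa)}{3R(1-3\kappa)}\,(R-8).\tag{5.1}$$

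Thus $\gamma>1$ if $\eta>9\lambda$, and $0<\gamma<1$ if $\eta<9\lambda$.

**Lemma 5.1.** *The following statements hold.*

1. *$\int\log|\chi_b(r(\omega))|\,d\mu_\kappa(\omega)\ge\log\gamma$ for every $b\in\mathbb R$.*
2. *If $\gamma<1$, there are $b_1,\dots,b_N\in(0,1)$ such that $\big|\prod_{i=1}^N\chi_{b_i}(t)\big|<1$ for all $t\in[-R,1)$.*

*Proof.* For $\omega\in\mathbb T$ and $0<|\zeta|\le1$, we have

$$r(\zeta)-r(\omega)=\frac{3R}{16\zeta}(1-\zeta\omega)(1-\zeta\bar\omega).\tag{5.2}$$

The Poisson formula gives $\int\log|1-\zeta\omega|\,d\mu_s(\omega)=\log|1-s\zeta|$, also when $|\zeta|=1$. Since $\mu_s$ is invariant under conjugation,

$$\int\log|r(\zeta)-r(\omega)|\,d\mu_s(\omega)=\log\frac{3R\,|1-s\zeta|^2}{16|\zeta|}.\tag{5.3}$$

(1) Take $\zeta=1/3$ and $s=\kappa$ in (5.3), and use $r(\kappa)=1$. Then

$$\int\log|r|\,d\mu_\kappa=\log\frac{R(3-\kappa)^2}{16}=\log\frac\gamma\kappa.$$

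The function $\zeta(1-b+br(\zeta))$ is a polynomial in $\zeta$ whose value at $\kappa$ is $\kappa$. The logarithm of its modulus is subharmonic, so $\int\log|1-b+br|\,d\mu_\kappa\ge\log\kappa$. Adding the two relations proves (1).

(2) The density of $\mu_{1/3}$ is at most $2$, so $\nu:=2\mu_0-\mu_{1/3}$ is a probability measure. Let $b(\omega)=1/(1-r(\omega))\in(0,1)$, and put

$$\ell(t,\omega):=\log|\chi_{b(\omega)}(t)|=\log|t|+\log|t-r(\omega)|-\log|1-r(\omega)|.$$

For $t=r(\zeta)$ with $0<|\zeta|\le1$, formula (5.3) gives

$$\log|t|+\int\log|t-r|\,d\nu=\log\frac{27R^2g(\zeta)}{256},\qquad g(\zeta):=\frac{|1-3\zeta|}{|\zeta|^2|3-\zeta|}.$$

Subtract the case $\zeta=\kappa$, in which $t=1$ and $g(\kappa)=1/\gamma$. We obtain

$$\int\ell(t,\cdot)\,d\nu=\log\big(\gamma g(\zeta)\big).$$

Every $t\in[-R,0]$ equals $r(\zeta)$ for some $\zeta\in\mathbb T\cup[1/3,1]$. On $\mathbb T$ we have $g=1$. On $[1/3,1]$ we have $g\le1$, because $\zeta^2(3-\zeta)-(3\zeta-1)=(1-\zeta)^3$. Therefore

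$$\int\ell(t,\cdot)\,d\nu\le\log\gamma<0\qquad\text{for all }t\in[-R,0].$$

It remains to discretize $\nu$. The functions $\ell_j=\max\{\ell,-j\}$ are continuous on $[-R,0]\times\mathbb T$. By monotone convergence, the increasing relatively open sets $\{t:\int\ell_j(t,\cdot)\,d\nu<0\}$ cover $[-R,0]$. By compactness, $\max_t\int\ell_j(t,\cdot)\,d\nu<0$ for some $j$.

The measure $\nu$ is a weak limit of equally weighted averages of point masses. This convergence is uniform on the compact family $\{\ell_j(t,\cdot):t\in[-R,0]\}\subseteq C(\mathbb T)$. So there are $\omega_1,\dots,\omega_N$ with

$$\sum_{i=1}^N\ell(t,\omega_i)\le\sum_{i=1}^N\ell_j(t,\omega_i)<0\qquad\text{for all }t\in[-R,0].$$

Take $b_i=b(\omega_i)$. This proves the bound on $[-R,0]$. On $[0,1)$, each $\chi_{b_i}$ takes values in $[0,1)$. □

*Proof of Theorem 5.1.* (1) On the real space $\ell^2(\mathbb Z)$, define

$$(\Gamma x)(j)=\frac{x(j)+\kappa\,x(j-1)}{\sqrt\lambda\,(1+\kappa)},\qquad x_1(j)=\begin{cases}\sqrt{1-\kappa^2}\,(-\kappa)^j,&j\ge0,\\0,&j<0.\end{cases}$$

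The map $x\mapsto\sum_jx(j)(-\omega)^j$ is an isometry into $L^2(\mu_0)$. It turns $\Gamma$ into multiplication by $(1-\kappa\omega)/(\sqrt\lambda(1+\kappa))$. Hence $\Gamma$ is invertible, $\|\Gamma\|^2=1/\lambda$ and $\Omega=\{0\}$.

By (5.2) with $\zeta=\kappa$, the function $1-r(\omega)$ is a constant multiple of $|1-\kappa\omega|^2$. So is the multiplier of $\eta\Gamma^*\Gamma$, and both equal $1+R$ at $\omega=-1$. Thus $W$ becomes multiplication by $r(\omega)$. The vector $x_1$ becomes $\sqrt{1-\kappa^2}/(1-\kappa\omega)$, whose squared modulus is the density of $\mu_\kappa$.

Since $x_{n+1}=(1-\alpha_n)\chi_{b_n}(W)x_n$, Jensen's inequality and Lemma 5.1(1) give

$$\frac{\|x_{n+1}\|^2}{\prod_{k=1}^n(1-\alpha_k)^2}=\int\prod_{k=1}^n|\chi_{b_k}(r)|^2\,d\mu_\kappa\ge\exp\Big(2\sum_{k=1}^n\int\log|\chi_{b_k}(r)|\,d\mu_\kappa\Big)\ge\gamma^{2n}.$$

Here $\gamma>1$ by (5.1).

(2) Extend the numbers of Lemma 5.1(2) periodically, and put $\chi=\prod_{i=1}^N\chi_{b_i}$ and $\hat x=P_\Omega(0)$. Since $\Omega=\hat x+\ker\Gamma$, the vector $\hat x$ is orthogonal to $\ker\Gamma=\ker(I-W)$. We have $|\chi|<1$ on $[-R,1)$ and $\chi(1)=1$. The spectral theorem therefore gives $\|\chi(W)\|\le1$ and $\chi(W)^j\hat x\to0$ as $j\to\infty$.

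For $0\le k\le n$, write

$$A_{k,n}=\prod_{j=k+1}^n\chi_{b_j}(W),\qquad s_{k,n}=\prod_{j=k+1}^n(1-\alpha_j).$$

Each $A_{k,n}$ is the product of $\chi(W)^{\lfloor(n-k)/N\rfloor}$ and fewer than $N$ further factors. So these operators are uniformly bounded, and $A_{k,n}\hat x\to0$ as $n-k\to\infty$, uniformly in $k$.

Put $u_n=q_n-\hat x$. Since $Tx-\hat x=W(x-\hat x)$, relation (3.1) gives

$$u_{n+1}=\chi_{b_n}(W)\big((1-\alpha_n)u_n-\alpha_n\hat x\big)+W\xi_n.$$

Consequently

$$u_{n+1}=s_{0,n}A_{0,n}u_1+\sum_{k=1}^ns_{k,n}A_{k,n}W\xi_k-\sum_{k=1}^n\alpha_ks_{k,n}A_{k-1,n}\hat x.$$

For fixed $k$ we have $s_{k,n}\to0$. Hence the first term tends to zero, and so does the second, by dominated convergence.

In the last sum, the weights $\alpha_ks_{k,n}=s_{k,n}-s_{k-1,n}$ add up to at most $1$. The part with $n-k\ge L$ is therefore uniformly small when $L$ is large. For fixed $L$, the remaining part tends to zero because $\alpha_n\to0$. Thus $q_n\to\hat x$, and $x_n\to\hat x$ by (3.1). □

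## 6. Conclusion

For regularized least squares, under the hypotheses of [3] and with $b_n\to b\in(0,1)$, the exact step-size range of Algorithm 3 is (1.3). It reaches $\eta<4\lambda$ at $b=1/3$ (Theorem 3.2). For $b_n\ge(\sqrt5-1)/2$, the sharp bound extends to monotone inclusions whose forward operator is a convex gradient (Theorem 4.1). No relaxation sequence can guarantee convergence beyond $9\lambda$, and this constant is sharp when $\phi=0$ (Theorem 5.1).

Three questions remain open. For general $\phi$ and non-convergent $(b_n)$, our results place the largest possible threshold between $4\lambda$ and $9\lambda$ but do not identify it. For $b<1/3$, our counterexample uses a box constraint, so the threshold for the $l_1$ regularizer alone may exceed (1.3). Finally, we do not know how far the restriction $b_n\ge(\sqrt5-1)/2$ in Theorem 4.1 can be lowered.

## References

[1] Altschuler, J. M.; Parrilo, P. A. Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. *J. ACM* **72** (2025), no. 2.

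[2] Aragón-Artacho, F. J.; Torregrosa-Belén, D. A direct proof of convergence of Davis–Yin splitting algorithm allowing larger stepsizes. *Set-Valued Var. Anal.* **30** (2022), 1011–1029.

[3] Artsawang, N.; Plubtieng, S.; Bagdasar, O.; Ungchittrakool, K.; Baiya, S.; Thammasiri, P. Inertial Krasnosel'skiĭ-Mann iterative algorithm with step-size parameters involving nonexpansive mappings with applications to solve image restoration problems. *Carpathian J. Math.* **40** (2024), no. 2, 243–261.

[4] Artsawang, N.; Ungchittrakool, K. Inertial Mann-type algorithm for a nonexpansive mapping to solve monotone inclusion and image restoration problems. *Symmetry* **12** (2020), no. 5, 750.

[5] Bauschke, H. H.; Combettes, P. L. *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed. Springer, 2017.

[6] Beck, A.; Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* **2** (2009), 183–202.

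[7] Bok, J.; Altschuler, J. M. Accelerating proximal gradient descent via silver stepsizes. *Conference on Learning Theory*, 2025; arXiv:2412.05497.

[8] Boţ, R. I.; Csetnek, E. R.; Meier, D. Inducing strong convergence into the asymptotic behaviour of proximal splitting algorithms in Hilbert spaces. *Optim. Methods Softw.* **34** (2019), 489–514.

[9] Grimmer, B. Provably faster gradient descent via long steps. *SIAM J. Optim.* **34** (2024), 2588–2608.

[10] Lorentz, G. G. Approximation by incomplete polynomials (problems and results). In *Padé and rational approximation*, Academic Press, 1977, 289–302.

[11] Saff, E. B.; Varga, R. S. The sharpness of Lorentz's theorem on incomplete polynomials. *Trans. Amer. Math. Soc.* **249** (1979), 163–186.

[12] Xu, H. K. Iterative algorithms for nonlinear operators. *J. London Math. Soc.* **66** (2002), 240–256.

[13] Young, D. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.* **32** (1953), 243–255.
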